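# Approximating Constrained Efficiency for Electric Vehicle Charging with Day-Ahead Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Ju, Moura, and Sastry call a real-time reallocation of electric vehicle (EV) charging reservations *constrained efficient* if it maximizes welfare while giving each EV a session worth at least her reservation guarantee. They show that no incentive-compatible mechanism attains this benchmark. We determine how well it can be approximated, in the worst case over stations, day-ahead outcomes, and valuations, when the guarantees hold in every realization. With $n$ EVs and one-slot sessions, the best ratio of a randomized mechanism lies between $n-1$ and $n$. With sessions of up to $L\ge2$ slots, it is $(\Theta(nL))^{n-1}$, and two-slot sessions already force a ratio of $(n-1)!$. The upper bounds come from mechanisms that are incentive-compatible, reservation-aware, individually rational, and no-subsidy for every random draw. The lower bounds allow arbitrary payments and require incentive compatibility only in expectation. Finally, when reservations are free and worth 1 and no session is worth more than $H$, the best worst-case ratio approaches $H$ in large one-slot markets. This is the ratio of never reallocating.

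## I. Introduction

### A. Background

Su et al. [1] model EV charging as a two-period market. EVs reserve sessions a day ahead, learn their valuations, and are then reallocated in real time. An operator who honors reservations and never pays an EV cannot move a holder to a session worth less than her guaranteed utility. The largest welfare under this restriction is the constrained efficiency benchmark of [1, Definition 10].

That benchmark is incompatible with truthful bidding [1, Proposition 4], so Su et al. turn to posted prices, which carry no general efficiency guarantee. Their counterexample does not measure the size of the conflict. We therefore ask: *what fraction of the constrained optimum can a truthful mechanism secure?* The benchmark already accounts for the cost of honoring reservations, so any remaining loss is due to incentives.

Two lines of earlier work are relevant.

### B. Mechanisms without Compensation

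The closest work is by Segal-Halevi and Hassidim [2]. Two agents choose among $m$ ways to cooperate, transfers are fixed, and the benchmark is the best option that both accept. They prove that the optimal ratio is $m$, attained by proposing a random option. We borrow two of their ideas: deviations that hide options and rescale values, and random proposals subject to a veto. Our Proposition 2 adapts their argument.

Their agents may have arbitrary values for joint outcomes, whereas an EV values only her own session. As a result, counting outcomes does not answer our question. A one-slot market can have $n!$ reallocations, and we nevertheless achieve ratio $n$ there.

One-slot markets are housing markets [3] with vacancies and newcomers [4]. Passing the turn to the owner of a requested object is a familiar device [4], [5]. We add a reachability test based on the other EVs' bids and prove that it cannot be manipulated. Truthful approximation has also been studied for barter with wish lists [6], [7], where an agent does not distinguish among the items on her list.

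### C. Compensation-Based Mechanisms

When owners may be paid, exact efficiency still conflicts with budget balance [8]. Blumrosen and Dobzinski [9] obtain approximation guarantees for several such reallocation problems. Paying a holder beyond her refund violates the no-subsidy property of [1], so that approach is unavailable here.

### D. Proposed Mechanisms

We make three contributions. The Appendix contains the proofs.

1. For one-slot sessions, we give a polynomial-time *look-ahead chain* mechanism with ratio $n$. No mechanism has worst-case ratio below $n-1$.
2. For sessions of up to $L\ge2$ slots, we prove a lower bound of $(n-1)!\lfloor L/2\rfloor^{n-1}$. A *random-partition* mechanism matches it up to a constant in the base. This is our main result.
3. For bounded valuations, we construct large markets in which no mechanism improves asymptotically on the worst-case ratio of leaving the reservations untouched.

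**Remark 1.** As in [1], the day-ahead outcome is given and incentives concern real-time bids. All lower bounds are for mechanisms that respect the constraint defining the benchmark.

## II. System Model

### A. Formal Definitions

***Sessions:*** A station has $N$ ports and $T$ slots. A session is either empty or an interval of at most $L$ slots; the model of [1] has $L=T$. An allocation profile $x=(x_i)_{i\in I}$ gives a session to each EV in $I=[n]$, where $n\ge2$. It is *feasible* if no slot is used more than $N$ times.

***Reservations:*** The day-ahead outcome is a feasible profile $(R_i)_{i\in I}$ with payments $r_i\ge0$, where $r_i=0$ if $R_i=\emptyset$. These are $x_i(0)$ and $p_i(0)$ in [1].

***Consumers:*** EV $i$ has a private value $v_i(S)\ge0$ for each session $S$, with $v_i(\emptyset)=0$. Her utility is $v_i(x_i)-p_i$, where $p_i$ is her total payment over both periods. Her guarantee is $g_i=v_i(R_i)-r_i$.

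**Definition 1.** A session $S$ is *acceptable* to EV $i$ if $v_i(S)\ge g_i$. Let $X(v)$ be the set of feasible profiles in which every EV has an acceptable session. The *constrained optimum* is
$$CE(v)=\max_{x\in X(v)}\sum_{i\in I}v_i(x_i).$$

### B. Normative Properties

Fix a station and a day-ahead outcome. A mechanism maps bids $b$ to a lottery over feasible profiles and total payments, with finite expected payments.

**Definition 2.** A mechanism is *incentive-compatible (IC) in expectation* if truthful bidding maximizes each EV's expected utility, whatever the others bid. It is *universally IC* if this holds for every outcome of its random draws.

**Definition 3.** A mechanism is *admissible* if it is universally IC and, in every realization, it is

- reservation-aware: a truthful EV has utility at least $g_i$;
- individually rational: a truthful EV has utility at least $0$;
- no-subsidy: $p_i\ge0$ for all $i$, which implies budget balance.

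These are all the properties in [1] other than efficiency. Our lower bounds need less.

**Definition 4.** A mechanism is *weakly admissible* if it is IC in expectation and its allocation always lies in $X(b)$. Its payments are otherwise unrestricted.

An admissible mechanism is weakly admissible, since $v_i(x_i)\ge g_i+p_i\ge g_i$.

**Definition 5.** A mechanism is *$\rho$-approximate* if $\mathbb E\big[\sum_i v_i(x_i)\big]\ge CE(v)/\rho$ for every truthful bid profile $v$.

### C. Outline

Table I summarizes the results. Section III gives the one-slot mechanism, and Section IV gives the lower bounds. Section V gives the mechanism for longer sessions and combines the bounds in Theorem 1.

**Table I. Worst-case approximation ratios.**

| Setting | Admissible mechanism | Lower bound, weakly admissible |
|---|---|---|
| $L=1$ | $n$ | $n-1$ |
| $L=1$, deterministic, $n\ge3$ | no finite ratio | $\infty$ |
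| $L\ge2$ | $(en)^nL^{n-1}$ | $(n-1)!\lfloor L/2\rfloor^{n-1}$ |
| Bounded valuations (Section IV-C) | $H$ | $H-o(1)$ |

## III. Look-Ahead Chain Mechanism

Let $L=1$. A *good* is a slot at a particular port. Attach each nonempty reservation to a distinct good in its slot. An *option* is a good or $\emptyset$, and ties between options are broken in a fixed order.

1. Draw a *leader* uniformly from $I$. The *head* of an option is the EV holding it, provided that EV is not the leader. Every other option has as its head a special vertex $\bot$.
2. Form a directed graph on $I\cup\{\bot\}$. For each EV and each option acceptable under her bid, draw an arc from her to its head.
3. Start a chain $Q$ containing only the leader. An option is *viable* if its head is $\bot$, or if some path from its head to $\bot$ contains no EV of $Q$.
4. The last EV of $Q$ receives her highest-bid option among those that are acceptable and viable. If its head is $\bot$, stop. Otherwise, append the head to $Q$ and repeat this step.
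5. EVs on the chain have total payment 0. Every other EV receives her *fallback*: she keeps $R_i$ and pays $r_i$ if $b_i(R_i)\ge r_i$, and otherwise she cancels and pays 0.

**Example 1.** EVs 1, 2, and 3 hold slots 1, 2, and 3. Besides their own slots, EVs 1 and 3 accept only slot 2, which they prefer. EV 2 ranks slot 3 first and slot 1 second. Top trading cycles swaps EVs 2 and 3, however large EV 1's value is. If EV 1 leads a chain, she takes slot 2. Slot 3 is then not viable, so EV 2 takes slot 1.

**Proposition 1.** *Let $L=1$. For every station and day-ahead outcome, the look-ahead chain mechanism is admissible. Under truthful bidding, a leader $i$ receives value at least $\max_{y\in X(v)}v_i(y_i)$. In particular, the mechanism is $n$-approximate.*

## IV. Three Impossibility Results

All three constructions use a single port.

### A. One-Slot Sessions

**Example 2.** EVs 1 and 2 both want to swap with EV 3, and EV 2 values the swap far more. EV 3 prefers slot 1. If she declares slot 2 unacceptable, the swap with EV 1 carries nearly all the welfare, so it needs probability about $1/\rho$. She must keep about this chance of slot 1 when she admits that slot 2 is barely acceptable. The swap with EV 2 then needs a further $1/\rho$.

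**Proposition 2.** *Let $N=L=1$ and $T\ge n$, and let EV $i$ reserve slot $i$ at any payment $r_i\ge0$. Every weakly admissible $\rho$-approximate mechanism has $\rho\ge n-1$. If $n\ge3$, no deterministic weakly admissible mechanism has a finite ratio.*

### B. Longer Sessions

A two-slot session can straddle two reservations. This lets us tie all EVs together while leaving them many ways to disagree.

**Example 3.** EVs 1, 2, and 3 reserve $(1,2)$, $(3,4)$, and $(5,6)$. EV 3 also accepts $(2,3)$, while EVs 1 and 2 also accept $(4,5)$ and $(6,7)$. Either nobody moves or everybody does. Each of EVs 1 and 2 can insist on $(4,5)$ without making the move infeasible. The operator must set aside a separate share of probability for each of them.

With more EVs, each settled dispute is followed by another, and the losses multiply.

**Proposition 3.** *Let $N=1$, and let $\ell\ge1$ be an integer with $2\ell\le L$ and $n(\ell+1)+1\le T$. There are reservations such that, for any payments $r_i\ge0$, every weakly admissible $\rho$-approximate mechanism has*
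$$\rho\ge(n-1)!\,\ell^{\,n-1}.$$

**Remark 2.** In the proofs of Propositions 2 and 3, every unacceptable session has value 0. Both bounds therefore persist if the mechanism need only ensure $v_i(x_i)\ge\gamma g_i$ for a fixed $\gamma\in(0,1]$.

### C. Bounded Valuations

The preceding constructions use values of very different magnitudes. Suppose now that every EV has a free reservation worth 1 to her and values each session in $[0,H]$. Call this domain $V_H$. Keeping all reservations is $H$-approximate on $V_H$, and so is the posted-price rule of [1, Section V-D].

**Proposition 4.** *Let $H>1$, let $h\ge2$ be an integer, and let $N=L=1$ and $n=T=h^2(h+1)$. Every mechanism that is weakly admissible and $\rho$-approximate on $V_H$ has*
$$\rho\ge H\,\frac{h-1}{h+2H}.$$

The bound tends to $H$ as $h$ grows. On this domain, the posted-price rule thus has an asymptotically optimal worst-case ratio.

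## V. Random-Partition Mechanism

### A. The Mechanism

Let $\lambda=\max\{2,\min\{L,NT/n\}\}$.

1. At each port, cut between each pair of consecutive slots independently with probability $1/\lambda$.
2. Assign each resulting piece to an independent, uniformly random EV.
3. An EV's *menu* consists of $\emptyset$ and all sessions contained in one of her pieces. Her *candidate* is her highest-bid session in the menu.
4. If every candidate is acceptable under the bids, allocate the candidates at total payment 0. Otherwise, give every EV her fallback.

The random assignment of pieces is in the spirit of color-coding [10].

**Proposition 5.** *For every station and day-ahead outcome, the random-partition mechanism is admissible and $(en)^n\lambda^{n-1}$-approximate.*

### B. The Optimal Ratio

Let $\rho^*(n,L)$ be the infimum of those $\rho$ for which every station and day-ahead outcome with $n$ EVs has an admissible $\rho$-approximate mechanism.

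**Theorem 1.** *For $n\ge2$, we have $n-1\le\rho^*(n,1)\le n$. For $L\ge2$,*
$$\Big(\frac{nL}{3e}\Big)^{n-1}\le\rho^*(n,L)\le\big(2e^2nL\big)^{n-1}.\tag{1}$$
*For a fixed one-port station with $L\ge2$ and $T\ge2n+1$, the optimal ratio at the worst day-ahead outcome satisfies (1) with $nL$ replaced by $\min\{nL,T\}$. All these bounds also hold for weakly admissible mechanisms.*

In particular, take the model of [1] with one port, unrestricted session lengths, and $T\ge2n+1$. The optimal worst-case ratio there is $(\Theta(T))^{n-1}$.

## VI. Conclusions

The worst-case cost of truthfulness relative to constrained efficiency is linear in the number of EVs for one-slot sessions and factorial for two-slot sessions. A station that sells only fixed, nonoverlapping time blocks is a one-slot market, so the linear guarantee applies to it, relative to the optimum over those blocks.

Our bounds leave an additive gap of 1 for $L=1$ and a constant in the base for $L\ge2$. They also do not determine the ratio for stations with many ports and few slots. Two further directions are Bayesian incentives and budget-balanced compensation of displaced holders.

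## Appendix

### A. Proof of Proposition 1

Fix the leader.

*1) Feasibility.* The leader's own reservation is acceptable and viable. Each later EV has a simple path to $\bot$ avoiding the earlier chain, and its first arc gives her an acceptable, viable option. No EV is appended twice, so the procedure ends. The chosen options have distinct heads, and none is a good held by an EV off the chain. The outcome is therefore feasible.

*2) Guarantees.* Every payment is $0$ or $r_i$. A truthful EV receives either her fallback or an acceptable option for free. In both cases her utility is at least $\max\{g_i,0\}$.

*3) Incentive compatibility.* Fix an EV $j$ and the other bids. Compare the truthful run, with graph $G$, to a run in which $j$ misreports, with graph $G'$. The graphs differ only in the arcs leaving $j$.

If the misreport leaves $j$ off the chain or gives her a truly unacceptable option, her utility is at most $\max\{g_j,0\}$. Assume neither happens. The chain $P'$ of the false run, including its last arc to $\bot$, then contains $j$ and is a path in both graphs.

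We claim that the runs agree until $j$ is reached. Suppose they first differ at a common chain $Q$ with $j\notin Q$. Let the last EV of $Q$ take option $\alpha$ in the truthful run and $\beta$ in the false run. The remainder of $P'$ shows that $\beta$ is viable in $G$. That EV therefore ranks $\alpha$ above $\beta$, so $\alpha$ is not viable in $G'$.

The remainder of the truthful chain leads from the head of $\alpha$ to $\bot$ and avoids $Q$. It must contain $j$, since otherwise it would be a path in $G'$. Follow it as far as $j$, and then follow $P'$ from $j$ to $\bot$. This is a walk in $G'$ that avoids $Q$. Hence $\alpha$ is viable in $G'$, a contradiction.

Thus $j$ chooses at the same chain in both runs. Viability does not depend on the bids of EVs already in the chain, so her viable options are also the same. Truthful bidding gives her the best acceptable one for free.

*4) Welfare.* Let $i$ be the leader and let $y\in X(v)$. Realize the nonempty sessions of $y$ by distinct goods, and keep only the arc of $G$ that corresponds to each EV's option. Every EV has one outgoing arc. No arc enters $i$, and at most one enters any other EV.

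The walk from $i$ therefore never repeats a vertex, and so it reaches $\bot$. Her option in $y$ is thus viable at the first step, and she receives value at least $v_i(y_i)$. Taking $y$ optimal and averaging over leaders gives expected welfare at least $CE(v)/n$. ∎

### B. A Monotonicity Lemma

The lower bounds use incentives only through the following form of weak monotonicity [11].

**Lemma 1.** *Consider a mechanism that is IC in expectation, and fix all bids except EV $i$'s. Let $q$ and $q'$ be the distributions of her session under bids $v$ and $v'$. Suppose that a set of sessions $B$ and numbers $K>0$, $\varepsilon\ge0$ satisfy*
$$\big|v(S)-v'(S)-K\,\mathbf 1_{S\in B}\big|\le\varepsilon K$$
*whenever $q(S)+q'(S)>0$. Then $q(B)\ge q'(B)-2\varepsilon$.*

*Proof.* Adding the two incentive constraints cancels the payments and gives
$$0\le\sum_S\big(q(S)-q'(S)\big)\big(v(S)-v'(S)\big)\le K\big(q(B)-q'(B)\big)+2\varepsilon K.\qquad∎$$

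In Appendices C and D, we set $v_i(R_i)=r_i+1$, so $g_i=1$. All unspecified values are 0 and hence unacceptable. We write $C=\sum_i(r_i+1)$ and let a parameter $M\ge2$ tend to infinity with everything else fixed.

### C. Proof of Proposition 2

Each EV $j<n$ values slot $n$ at $M^{n+j}$. For $j\in[n-1]$, let $\theta^j$ be the valuation of EV $n$ with value $M^j$ on slots $1,\dots,j-1$ and value 1 on slot $j$.

Under $\theta^j$, either everybody stays or EV $n$ swaps with exactly one EV $k\le j$. Let $s_j$ be the probability of any swap, and let $q_j$ be the probability of the swap with EV $j$. That swap shows $CE\ge M^{n+j}$, so
$$M^{n+j}/\rho\le q_jM^{n+j}+2M^{n+j-1}+C.$$
Hence $q_j\ge1/\rho-O(1/M)$.

For $j\ge2$, apply Lemma 1 to $\theta^j$ and $\theta^{j-1}$, with $K=M^j$, $\varepsilon=1/M$, and $B$ the slots $1,\dots,j-1$. It gives $s_j-q_j\ge s_{j-1}-2/M$. Since $s_1=q_1$ and $s_{n-1}\le1$,
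$$\sum_{j=1}^{n-1}q_j\le1+2n/M.\tag{2}$$
Letting $M\to\infty$ yields $\rho\ge n-1$.

For a deterministic mechanism with finite ratio, every $q_j$ equals 1 once $M$ is large. This contradicts (2) when $n\ge3$. ∎

### D. Proof of Proposition 3

*1) Construction.* EV $i$ reserves
$$R_i=\{(i-1)(\ell+1)+1,\dots,i(\ell+1)\}.$$
A session has *position* $j\in[n]$ if it starts in $R_j$ after the first slot of $R_j$ and ends as follows:

- for $j<n$, in $R_{j+1}$ before the last slot of $R_{j+1}$;
- for $j=n$, at slot $n(\ell+1)+1$.

These sessions have length at most $2\ell\le L$. Every session of position $j$ contains the last slot of $R_j$, so a feasible profile uses each position at most once.

The *targets* of EV $n$ are the sessions of position 1. The targets of every other EV are the sessions of positions $2,\dots,n$. In all bids below, an EV accepts only her reservation and some of her targets. She *moves* if she receives a target.

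*2) Everybody moves or nobody does.* Let $D$ be the set of movers and $J$ the set of positions used, so $|D|=|J|$. A session of position $j$ meets $R_j$, so EV $j$ must move. Thus $J\subseteq D$, and hence $J=D$.

For $j<n$, a session of position $j$ also meets $R_{j+1}$. So $j\in J$ implies $j+1\in D=J$. If $J$ is nonempty, it follows that EV $n$ moves. She uses position 1, and therefore $J=[n]$.

Write $f(b)$ for the probability that everybody moves at bids $b$. It equals the probability that any given EV moves.

*3) Bid profiles.* List the slots $\ell+1,\dots,n(\ell+1)+1$ as $w_1,\dots,w_\tau$. A word $\sigma\in I^t$, with $0\le t\le\tau$, names an occupant for each of $w_1,\dots,w_t$. Let $A_i(\sigma)$ be the set of targets $S$ of EV $i$ such that
$$w_s\in S\iff\sigma_s=i\qquad\text{for all }s\le t.$$
Write $\sigma k$ for $\sigma$ followed by the letter $k$. For $t<\tau$ and $k\ne i$, the set $A_i(\sigma)$ is the disjoint union of $A_i(\sigma i)$ and $A_i(\sigma k)$.

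Put $K_t=M^{3(\tau-t)+1}$, so $K_{t+1}=K_t/M^3$. Define two profiles:

- In $v^\sigma$, EV $i$ has value $K_t$ on $A_i(\sigma)$.
- In $u^\sigma$, defined for $t<\tau$, she has value $K_t/M$ on $A_i(\sigma i)$ and $K_t/M^2$ on the rest of $A_i(\sigma)$.

Thus, in $u^\sigma$, every EV strongly prefers the targets that contain $w_{t+1}$.

*4) A splitting inequality.* We show that for $t<\tau$,
$$f(v^\sigma)\ge\sum_{k\in I}f(v^{\sigma k})-\frac{2n(n+1)}{M}.\tag{3}$$
Every use of Lemma 1 in this step has $\varepsilon=1/M$.

First replace $v_i^\sigma$ by $u_i^\sigma$, one EV at a time. Lemma 1 applies with $B=A_i(\sigma)$ and $K=K_t$. Under either bid, EV $i$ receives a session in $B$ exactly when everybody moves. Hence
$$f(v^\sigma)\ge f(u^\sigma)-2n/M.\tag{4}$$

Let $a_k$ be the probability, at $u^\sigma$, that EV $k$ receives a session in $A_k(\sigma k)$. These $n$ events are disjoint, because each gives $w_{t+1}$ to a different EV. Each implies that everybody moves. Therefore
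$$f(u^\sigma)\ge\sum_k a_k.\tag{5}$$

Now fix $k$ and replace $u_k^\sigma$ by $v_k^{\sigma k}$. Lemma 1 with $B=A_k(\sigma k)$ and $K=K_t/M$ gives
$$a_k\ge f(v_k^{\sigma k},u_{-k}^\sigma)-2/M.$$

Next replace $u_i^\sigma$ by $v_i^{\sigma k}$ for the EVs $i\ne k$, one at a time. At each of these profiles, if EV $i$ moves, then EV $k$ moves too and occupies $w_{t+1}$. So EV $i$ never receives a session in $A_i(\sigma i)$, and her session lies in $\{R_i\}\cup A_i(\sigma k)$.

On this set, Lemma 1 applies with $B=A_i(\sigma k)$ and $K=K_t/M^2$. Each replacement thus raises $f$ by at most $2/M$, and
$$a_k\ge f(v^{\sigma k})-2n/M.\tag{6}$$
Combining (4), (5), and (6) proves (3).

*5) Counting.* Iterating (3) from the empty word gives
$$\sum_{\sigma\in I^\tau}f(v^\sigma)\le1+O(1/M).\tag{7}$$

Call $\sigma\in I^\tau$ *realizable* if some feasible profile of targets gives $w_s$ to EV $\sigma_s$ for every $s$. For such a word, $CE(v^\sigma)\ge nM$, while the mechanism's expected welfare is at most $nMf(v^\sigma)+C$. Hence $f(v^\sigma)\ge1/\rho-O(1/M)$.

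To produce realizable words, start position 1 at $w_1$ and assign positions $2,\dots,n$ to EVs $1,\dots,n-1$ in any order. For each $j\ge2$, split $R_j$ into a nonempty initial part for position $j-1$ and a nonempty final part for position $j$. Each split can be made in $\ell$ ways.

Different choices give different words, so at least $(n-1)!\,\ell^{n-1}$ words are realizable. Letting $M\to\infty$ in (7) completes the proof. ∎

### E. Proof of Proposition 4

The argument uses the fact that few agents can be pivotal on average, as in the holdout problem of [12].

*1) Construction.* Arrange $h^2$ EVs, called *choosers*, in a ring. Between each chooser and the next, place a line of $h$ *followers*. Every EV values her own slot at 1. A follower values the slot of her successor in the ring at $H$.

A chooser has two other relevant slots. Her *direct* slot belongs to the next chooser, and her *detour* slot belongs to her first follower. With $\eta=1/(2h)$, she has one of two types:

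- *flexible*: value $H$ for the direct slot and 1 for the detour;
- *rigid*: value 1 for the direct slot and $1-\eta$ for the detour.

All other values are 0. Since $g_i=1$, a rigid chooser does not accept her detour.

Every profile in $X(v)$ is a permutation of the slots, and every nontrivial cycle of acceptable moves visits all choosers. So either nobody moves or all choosers move. A follower moves exactly when her chooser takes the detour.

*2) Few detours are taken.* Let $f(U)$ be the probability that the choosers move when $U$ is the set of flexible choosers. For $i\in U$, apply Lemma 1 to her flexible and rigid types, with $B$ her direct slot, $K=H-1$, and $\varepsilon=\eta/(H-1)$. At $U$, she receives the direct slot with probability at least $f(U\setminus\{i\})-2\varepsilon$. She therefore takes the detour with probability at most
$$f(U)-f(U\setminus\{i\})+2\varepsilon.$$

Let $f_j$ be the average of $f(U)$ over sets of size $j$. Averaged over these sets, the expected number of detours is at most $j(f_j-f_{j-1}+2\varepsilon)$. The $h$ differences $f_j-f_{j-1}$ with $h^2-h<j\le h^2$ sum to at most 1, so one of them is at most $1/h$. Hence some $U$ with $|U|>h^2-h$ has at most $h+2h^2\varepsilon$ detours in expectation.

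*3) Welfare.* At this $U$, the expected welfare is at most
$$n+(H-1)\big(h^2+h(h+2h^2\varepsilon)\big)=h^2(h+2H).$$
Sending all flexible choosers on detours and all rigid choosers to their direct slots gives a profile in $X(v)$. Thus $CE(v)\ge Hh|U|\ge Hh^2(h-1)$. Dividing gives the claim. ∎

### F. Proof of Proposition 5

*1) Admissibility.* Fix the random draws. Pieces at the same port are disjoint, so the outcome is feasible. Every payment is $0$ or $r_i$.

Whether another EV rejects her candidate does not depend on $b_i$. If one does, truthful bidding gives EV $i$ the better of keeping and canceling. If none does, any bid gives her either a menu session for free or her reservation at price $r_i$, and truthful bidding gives the best of these. In both cases truthful bidding is optimal and yields at least $\max\{g_i,0\}$.

*2) Welfare.* Let $y\in X(v)$ be optimal, with $m$ nonempty sessions of total length $D$. We may assume $m\ge1$. Note that $D\le\min\{nL,NT\}\le n\lambda$.

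Assign these sessions to ports in order of starting time. Since no slot is used more than $N$ times, a free port is always available. Consider the event that

- no session of $y$ is cut at its port;
- there is a cut immediately after each session that is not the last at its port;
- the piece containing each nonempty $y_i$ is assigned to EV $i$.

On this event, every $y_i$ is in EV $i$'s menu. All candidates are then acceptable, and welfare is at least $CE(v)$.

The first condition concerns $D-m$ boundaries, and the second concerns at most $m-1$ others. Together they place the sessions in distinct pieces. The event therefore has probability at least
$$(1-1/\lambda)^{D-m}\,\lambda^{-(m-1)}\,n^{-m}.$$
We have $D-m\le n(\lambda-1)+(n-m)$. Also, $(1-1/\lambda)^{\lambda-1}\ge1/e$ and $1-1/\lambda\ge1/\lambda$, because $\lambda\ge2$. The probability is thus at least $(en)^{-n}\lambda^{-(n-1)}$. ∎

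### G. Proof of Theorem 1

The case $L=1$ follows from Propositions 1 and 2.

Let $L\ge2$. Since $en\le(2e)^{n-1}$, Proposition 5 gives a ratio of at most $(2e^2n\lambda)^{n-1}$. Here $\lambda\le L$, which proves the upper bound in (1).

If $N=1$ and $T\ge2n+1$, then $n\lambda=\min\{nL,T\}$. Put
$$q=\lfloor(T-1)/n\rfloor\ge2,\qquad \ell=\min\{\lfloor L/2\rfloor,\,q-1\}.$$
We have $\lfloor L/2\rfloor\ge L/3$ and $q-1\ge(q+1)/3\ge T/(3n)$, so $\ell\ge\lambda/3$. Proposition 3 and the inequality $(n-1)!\ge(n/e)^{n-1}$ give the lower bound $(n\lambda/(3e))^{n-1}$. This proves the one-port statement, and taking $T=nL+1$ proves the lower bound in (1).

All upper bounds use admissible mechanisms, and all lower bounds cover weakly admissible ones. The bounds therefore hold for both classes. ∎
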